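\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dpm}{\{1,-1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Learning Graphical Models Using a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Klivans and Meka that the structure of a
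binary $t$-wise Markov random field of bounded width can be learned online, from
logarithmically many samples, in time $O(n^t)$ per sample. We obtain their bounds
in every parameter, along with their results on learning the coefficients.

Our algorithm performs their multiplicative update and keeps running averages of
the derivatives of the current hypothesis at the incoming sample. Its analysis
consists of a conditional variance computation and Markov's inequality for one
potential function. It needs no held-out samples, medians or anti-concentration
lemma, and it invokes no regret bound, generalization bound or concentration
theorem.
\end{abstract}

\section{Introduction}

A binary \emph{$t$-wise Markov random field} (MRF) is a distribution on $\dpm^n$
with probabilities proportional to $e^{\psi(x)}$, where $\psi$ is a multilinear
polynomial of degree at most $t$. Its \emph{dependency graph} records which
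variables share a monomial of $\psi$, and its \emph{width} is the largest total
weight of the monomials through one variable. The case $t=2$ is the Ising model.

The problem of finding the graph from samples goes back to Chow and Liu
\cite{CL68}, who solved it for trees. Bresler \cite{Bre15} learned all
bounded-degree Ising models in nearly quadratic time, and Hamilton, Koehler, and
Moitra \cite{HKM17} extended his method to higher orders. Vuffray, Misra, Lokhov,
and Chertkov \cite{VMLC16} brought the sample complexity for Ising models close
to the lower bound of Santhanam and Wainwright \cite{SW12}. For general $t$,
Klivans and Meka \cite{KM17} gave an online algorithm whose sample complexity is
logarithmic in $n$ and singly exponential in the width. Their theorem is the
subject of this paper.

Two other routes to such a theorem have since been found. The first is
$\ell_1$-constrained logistic regression, analyzed for pairwise models by Wu,
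Sanghavi, and Dimakis \cite{WSD19} and for general $t$ by Zhang, Kamath,
Kulkarni, and Wu \cite{ZKKW20}. It uses a generalization bound and a convergence
theorem for a batch solver, and then follows the recovery argument of
\cite{KM17}. The second is interaction screening, developed for general $t$ by
Vuffray, Misra, and Lokhov \cite{VML20}. It uses concentration and curvature
estimates for an empirical objective, a batch solver, and $t$ rounds of pruning
and refitting. Neither route is online. Goel, Kane, and Klivans \cite{GKK19} gave
an online version of interaction screening for $t=2$.

\subsection{Our Results}

We prove the following from first principles. Here $\lambda$ bounds the width and
$\rho$ is the failure probability.

\begin{itemize}
\item The main theorem of Klivans and Meka \cite[Theorem 7.2]{KM17}: the graph of
an $\eta$-identifiable MRF can be recovered in one pass, in time $O(n^t)$ per
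sample, from
\[
O\!\left(\frac{t\lambda^2\cosh^{4t}(\lambda)}{\eta^4}\,\log\frac n\rho\right)
\]
samples (Theorem~\ref{th:structure}).

\item Their theorems on learning the coefficients, and on approximating the
distribution pointwise \cite[Theorems 5.2, 7.3 and 7.5]{KM17}. These follow from
the same estimate, and the factor $(2t)^{O(t)}$ in the sample complexity of
pointwise approximation drops to $O(t)$ (Theorem~\ref{th:parameters}).
\end{itemize}

The contribution is the proof. Sample bounds of essentially this size were
already obtained, with a batch algorithm, in \cite{VML20}. We do not treat
non-binary alphabets. The table shows what becomes of each step of the original
argument.

\begin{center}\small
\begin{tabular}{lll}
\hline
Step & In \cite{KM17} & Here\\
\hline
Fit the conditional mean & Hedge regret bound, Azuma's inequality
  & one potential\\
Select a hypothesis & second batch, Hoeffding's inequality & not needed\\
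Pass to derivatives & anti-concentration (Lemmas 6.1, 6.2)
  & conditional variance\\
Estimate the derivatives & third batch, concentration of medians
  & the same potential\\
Recover all coefficients & recurrence over degrees (Lemmas 6.3, 6.4)
  & Taylor's formula\\
\hline
\end{tabular}
\end{center}

\subsection{Our Approach}

Let $Z$ be a sample, fix a vertex $i$, and put $p=\partial_i\psi$. The mean of
$Z_i$ given the other coordinates is $\tanh p(Z)$, so regression yields a
polynomial $q$ with $\E[(q-p)(Z)^2]$ small. For $t=2$ one can read the edges off
the coefficients of $q$. For $t\ge3$ a small error does not justify this. For
example, if the coordinates are independent with mean $1/2$, then
\[
x_1\Big(\frac{x_2+\dots+x_{m+1}}{m}-\frac12\Big)
\]
has mean square $3/(4m)$, although its coefficient of $x_1$ is $-1/2$. Klivans
and Meka overcome this by evaluating derivatives $\partial_Iq$ at random points.
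If $I$ is a maximal monomial of $p$, then $\partial_Ip$ is constant and equals
the desired coefficient. Their algorithm accordingly has three stages: produce
hypotheses $q_1,\dots,q_N$, select a good one, and estimate its derivatives. Each
stage has its own samples and its own probabilistic analysis.

We keep the derivatives but never look for a good hypothesis. We evaluate
$\partial_Iq_s$ at just one point, the sample $Z^s$ that is about to be used to
update $q_s$. The only quantity to control is then
\begin{equation}\label{eq:intro}
\sum_{s=1}^N\big(\partial_Iq_s(Z^s)-\partial_Ip(Z^s)\big)^2.
\end{equation}
Multiplying all weights by a common factor does not change a
multiplicative-weights algorithm. So, in the analysis, we are free to put a
multiple of \eqref{eq:intro} into the exponent of every weight, even though it
involves the unknown $p$. A conditional variance computation shows that the
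expected progress of each update pays for the new term. The total weight
therefore has small expectation, and Markov's inequality bounds \eqref{eq:intro}
with exponentially small failure probability. This one calculation does the work
of all three stages.

The ingredients have precedents. The update is that of the Sparsitron
\cite{KM17}, a form of exponentiated gradient \cite{KW97,HKW99}. The total weight
is the usual potential for Hedge \cite{FS97}. Bounding such a potential in
expectation and applying Markov's inequality is the exponential moment method,
used in this way for matrix games by Grigoriadis and Khachiyan \cite{GK95}.
Testing each hypothesis on the next example is the idea of progressive validation
\cite{BKL99,CCG04}, and averaged iterates are used for Ising models in
\cite{GKK19}. Finally, Lemma~\ref{lm:variance} is a second-moment counterpart of
\cite[Lemma 6.2]{KM17}. Variance bounds of this kind are familiar from
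interaction screening; see \cite[Proposition 1]{VML20} for coefficients of top
order, and \cite{SSW21}.

\subsection{The Algorithm as a Vote Among Experts}

Each vertex $i$ consults a panel of experts, two for each monomial that could
occur in $\partial_i\psi$. Writing $x^J=\prod_{j\in J}x_j$, let
\[
\cI_i=\{J\subseteq[n]\setminus\{i\}:|J|\le t-1\},\qquad
\cA_i=\{\lambda x^J,\,-\lambda x^J:J\in\cI_i\}.
\]
The hypothesis is the weighted average of the experts in $\cA_i$. An expert gains
weight when its vote has the sign of the residual. The counter $c_{i,I}$ records
how the hypothesis responds, on average, to the variables in $I$ jointly.
Algorithm~\ref{alg} is the entire procedure.

\begin{algorithm}[ht]
\caption{One-pass recovery of an MRF}\label{alg}
\begin{algorithmic}[1]
\State Set $w_{i,a}=1$ and $c_{i,I}=0$ for all $i\in[n]$, $a\in\cA_i$ and
  $I\in\cI_i$.
\For{each sample $Z^s$, $s=1,\dots,N$, and each vertex $i$}
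\State Form the polynomial
  $q_{i,s}=\sum_{a\in\cA_i}w_{i,a}\,a\,\big/\sum_{a\in\cA_i}w_{i,a}$.
\State For each $I\in\cI_i$, add $\partial_Iq_{i,s}(Z^s)/N$ to $c_{i,I}$.
\State For each $a\in\cA_i$, multiply $w_{i,a}$ by
  $\exp\big(\beta\,(Z^s_i-\tanh q_{i,s}(Z^s))\,a(Z^s)\big)$.
\EndFor
\State Output the graph that joins $i$ to every $j\in I$ whenever
  $|c_{i,I}|\ge\eta/2$.
\end{algorithmic}
\end{algorithm}

\subsection{Organization}

Section~\ref{sec:glm} contains the potential argument and
Section~\ref{sec:derivatives} the variance inequality. Section~\ref{sec:mrf}
combines them to learn MRFs. Appendix~\ref{app}, which is not needed for these
results, derives the theorem of \cite{KM17} on sparse generalized linear models
from the same potential.

\section{Preliminaries}

Throughout, $n\ge2$, $1\le t\le n$ and $\lambda>0$.
\begin{itemize}
\item The vector $x_{-i}$ is $x$ with its $i$th coordinate removed.

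\item For a multilinear polynomial $f=\sum_J\hat f(J)x^J$, put
$\|f\|_1=\sum_J|\hat f(J)|$ and
$\partial_If=\sum_{J\supseteq I}\hat f(J)x^{J\setminus I}$. We abbreviate
$\partial_{\{i\}}$ to $\partial_i$. On $\dpm^n$ we have
$|\partial_If|\le\|f\|_1$.

\item A set $J$ is \emph{maximal} for $f$ if $\hat f(J')=0$ for all
$J'\supsetneq J$. In that case $\partial_Jf$ is the constant $\hat f(J)$.

\item The convex hull of $\cA_i$ consists of the polynomials $f$ with monomials
in $\cI_i$ and $\|f\|_1\le\lambda$.

\item We have $|\cI_i|\le n^{t-1}$, since a set in $\cI_i$ can be listed and
padded to length $t-1$ with copies of $i$. Hence $|\cA_i|\le2n^{t-1}\le n^t$.

\item Real arithmetic, including $\exp$, has unit cost.
\end{itemize}

\section{Learning Generalized Linear Models Online}\label{sec:glm}

Let $\cA$ be a finite set of functions $\cX\to[-\lambda,\lambda]$, let $K$ be its
convex hull, and let $u:\R\to[-1,1]$. Given examples
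$(X_s,Y_s)\in\cX\times[-1,1]$, start from weights $w_0(a)=1$ and define
\begin{equation}\label{eq:update}
q_s=\frac{\sum_{a\in\cA}w_{s-1}(a)\,a}{\sum_{a\in\cA}w_{s-1}(a)},\qquad
r_s=Y_s-u(q_s(X_s)),\qquad
w_s(a)=w_{s-1}(a)\,e^{\beta r_sa(X_s)}.
\end{equation}
The next theorem bounds an error $\ell$ along the examples actually seen. The
update does not refer to $\ell$, so we may apply the theorem to many choices of
$\ell$ for the same run.

\begin{theorem}\label{th:potential}
Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of $(X,Y)$, where
$\E[Y\mid X]=u(p(X))$ for some $p\in K$. Suppose that
$\ell:K\times\cX\to[0,4\lambda]$ satisfies
\begin{equation}\label{eq:dominated}
\E[\ell(q,X)]\le\E\big[\big(u(q(X))-u(p(X))\big)\big(q(X)-p(X)\big)\big]
\qquad\text{for all }q\in K.
\end{equation}
Then for $\gamma>0$ and $\beta=\gamma/(128\lambda^2)$,
\[
\Pr\Big[\frac1N\sum_{s=1}^N\ell(q_s,X_s)\ge\gamma\Big]
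\le|\cA|\exp\Big(-\frac{\gamma^2N}{256\lambda^2}\Big).
\]
\end{theorem}

\begin{proof}
The event is empty unless $\gamma\le4\lambda$, so assume this. For $f\in K$ put
\[
g_s(f)=r_s\cdot\big(f(X_s)-p(X_s)\big)+\ell(q_s,X_s),
\qquad\text{and let}\qquad
\Phi_s=\sum_{a\in\cA}e^{\beta(g_1(a)+\dots+g_s(a))}.
\]
Each $g_s$ is affine in $f$. Also $|g_s|\le2\cdot2\lambda+4\lambda=8\lambda$, so
$|\beta g_s|\le1$.

The term of $\Phi_{s-1}$ indexed by $a$ is $w_{s-1}(a)$ times a factor that is the
same for all $a$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\frac{\Phi_s}{\Phi_{s-1}}
=\frac{\sum_aw_{s-1}(a)\,e^{\beta g_s(a)}}{\sum_aw_{s-1}(a)}
\le1+\beta g_s(q_s)+64\beta^2\lambda^2.
\]
Condition on the first $s-1$ examples, which fixes $q_s$ and $\Phi_{s-1}$. Given
$X_s$ as well, $r_s$ has mean $u(p(X_s))-u(q_s(X_s))$. Thus \eqref{eq:dominated}
says exactly that $g_s(q_s)$ has mean at most $0$ given the first $s-1$ examples.
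It follows that $\E\Phi_N\le|\cA|\,e^{64\beta^2\lambda^2N}$.

On the other hand, $p$ is a convex combination of members of $\cA$, so some
$a\in\cA$ has
\[
\sum_sg_s(a)\ge\sum_sg_s(p)=\sum_s\ell(q_s,X_s).
\]
The event in the theorem therefore forces $\Phi_N\ge e^{\beta\gamma N}$. By
Markov's inequality, its probability is at most
$|\cA|\,e^{(64\beta^2\lambda^2-\beta\gamma)N}
=|\cA|\,e^{-\gamma^2N/(256\lambda^2)}$.
\end{proof}

\section{Recovering derivatives from $\ell_2$ error}\label{sec:derivatives}

To verify \eqref{eq:dominated}, we use the fact that a polynomial with small mean
square has derivatives with small mean square, provided no coordinate is nearly
determined by the others.

\begin{lemma}\label{lm:variance}
Let $Z$ be a random point of $\dpm^n$ with $\Var(Z_j\mid Z_{-j})\ge\delta>0$ for
all $j$. Then for every multilinear polynomial $f$ and every $I\subseteq[n]$,
\[
\E[f(Z)^2]\ge\delta^{|I|}\,\E[(\partial_If(Z))^2].
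\]
\end{lemma}

\begin{proof}
Given $Z_{-j}$, the value $f(Z)$ is an affine function of $Z_j$ with slope
$\partial_jf(Z)$. Hence
\[
\E[f(Z)^2\mid Z_{-j}]\ge\Var(f(Z)\mid Z_{-j})\ge\delta\,(\partial_jf(Z))^2.
\]
Take expectations, and repeat with $\partial_jf$ in place of $f$, once for each
element of $I$.
\end{proof}

\section{Learning Markov Random Fields}\label{sec:mrf}

A $t$-wise MRF with dependency graph $G$ is a distribution
$\cD(x)\propto e^{\psi(x)}$ on $\dpm^n$, where $\psi$ is a sum of functions, each
depending on a clique of $G$ with at most $t$ vertices. Equivalently, $\psi$ is a
multilinear polynomial of degree at most $t$ whose non-zero monomials are cliques
of $G$. We normalize $\hat\psi(\emptyset)=0$. The width of $\cD$ is
$\max_i\|\partial_i\psi\|_1$. We use the non-degeneracy condition of \cite{KM17}.

\begin{definition}
The MRF is \emph{$\eta$-identifiable} if each edge of $G$ lies in a set $J$ with
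$\hat\psi(J)\ne0$, and each maximal $J$ with $\hat\psi(J)\ne0$ has
$|\hat\psi(J)|\ge\eta$.
\end{definition}

Let $\eps,\rho\in(0,1)$ and $\delta=1-\tanh^2\lambda=1/\cosh^2\lambda$. To run
Algorithm~\ref{alg} \emph{at accuracy $\eps$} is to run it on independent samples
from $\cD$ with
\begin{equation}\label{eq:N}
\beta=\frac{\delta^t\eps^2}{128\lambda^2},\qquad
N=\left\lceil\frac{256\,\lambda^2}{\delta^{2t}\eps^4}\,
\ln\frac{n^{2t}}{\rho}\right\rceil.
\end{equation}
Since $1/\delta\le e^{2\lambda}$, we have
$N\le e^{O(t)}e^{O(\lambda t)}\log(n/\rho)/\eps^4$. The following is therefore
\cite[Theorem 7.2]{KM17} with explicit constants.

\begin{theorem}\label{th:structure}
Let $\cD$ be an $\eta$-identifiable $t$-wise MRF of width at most $\lambda$, where
$\eta\in(0,1)$. At accuracy $\eta/2$, Algorithm~\ref{alg} outputs the dependency
graph of $\cD$ with probability at least $1-\rho$. It reads each sample once and
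uses time $O(Nn^t)$ and space $O(n^t)$.
\end{theorem}

Learning the coefficients requires no identifiability assumption.

\begin{theorem}\label{th:parameters}
Let $\cD\propto e^\psi$ be a $t$-wise MRF of width at most $\lambda$, and run
Algorithm~\ref{alg} at accuracy $\eps$. In the same pass, and in time $O(Nn^t)$,
one can compute a multilinear polynomial $\varphi$ of degree at most $t$ such that
the following hold with probability at least $1-\rho$.
\begin{enumerate}
\item[(a)] $|c_{i,J\setminus\{i\}}-\hat\psi(J)|<\eps$ whenever $J$ is maximal for
$\psi$, $|J|\le t$ and $i\in J$.
\item[(b)] $\|\varphi-\psi\|_1\le8n^t\eps$.
\item[(c)] If $\eps=\alpha/(32n^t)$ with $\alpha\in(0,1)$, then the $t$-wise MRF
$\cD'\propto e^\varphi$ satisfies $1-\alpha\le\cD(x)/\cD'(x)\le1+\alpha$ for all
$x\in\dpm^n$.
\end{enumerate}
\end{theorem}

Part (c) gives \cite[Theorem 7.3]{KM17}. Parts (a) and (b), at accuracy
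$\eps/(8t^t)$, give \cite[Theorem 7.5]{KM17}, because $n^t\le t^t\binom nt$. When
$t=2$ every pair is maximal, so (a) estimates all couplings of an Ising model and
gives \cite[Theorem 5.2]{KM17}.

\subsection{Learning the graph}

Both theorems are deterministic consequences of one event.

\begin{lemma}\label{lm:track}
Let $\cD\propto e^\psi$ be a $t$-wise MRF of width at most $\lambda$, and run
Algorithm~\ref{alg} at accuracy $\eps$. With probability at least $1-\rho$,
\begin{equation}\label{eq:track}
\frac1N\sum_{s=1}^N
\big|\partial_Iq_{i,s}(Z^s)-\partial_{I\cup\{i\}}\psi(Z^s)\big|<\eps
\qquad\text{for all }i\in[n]\text{ and }I\in\cI_i.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z\sim\cD$. For any $j$, the conditional probability of $Z_j=y$ given $Z_{-j}$
is proportional to $e^{y\,\partial_j\psi(Z)}$. Hence
\[
\E[Z_j\mid Z_{-j}]=\tanh\partial_j\psi(Z),\qquad
\Var(Z_j\mid Z_{-j})=1-\tanh^2\partial_j\psi(Z)\ge\delta.
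\]

Fix $i$ and $I\in\cI_i$. At vertex $i$ the algorithm performs \eqref{eq:update}
with $\cA=\cA_i$, $u=\tanh$ and $(X,Y)=(Z_{-i},Z_i)$, and $p=\partial_i\psi$ lies
in $K$. Take
\[
\ell(q,x)=\delta^t\big(\partial_I(q-p)(x)\big)^2.
\]
This is at most $4\lambda^2\delta\le4\lambda$, as $\lambda\le\cosh^2\lambda$. On
$[-\lambda,\lambda]$ the derivative of $\tanh$ is at least $\delta$. So by the mean
value theorem, Lemma~\ref{lm:variance} and $|I|\le t-1$, every $q\in K$ satisfies
\[
\E[(\tanh q-\tanh p)(q-p)]\ \ge\ \delta\,\E[(q-p)^2]
\ \ge\ \delta^t\,\E[(\partial_I(q-p))^2],
\]
with all polynomials evaluated at $Z$. This is \eqref{eq:dominated}.

Apply Theorem~\ref{th:potential} with $\gamma=\delta^t\eps^2$. Except with
probability $|\cA_i|\,\rho/n^{2t}\le\rho/n^t$, the $N$ terms in \eqref{eq:track}
have mean square below $\eps^2$, and hence mean below $\eps$. There are at most
$n^t$ pairs $(i,I)$, so a union bound finishes the proof.
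\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Assume \eqref{eq:track}. If $J=I\cup\{i\}$ is maximal for $\psi$, then
$\partial_J\psi$ is the constant $\hat\psi(J)$, and so
\begin{equation}\label{eq:maximal}
|c_{i,I}-\hat\psi(J)|<\eps.
\end{equation}
Here $\eps=\eta/2$. An edge $\{i,j\}$ of $G$ lies in a non-zero monomial, and a
largest such monomial $J$ is maximal. Then $|\hat\psi(J)|\ge\eta$, so
$|c_{i,J\setminus\{i\}}|>\eta/2$ and the edge is output. Now suppose that
$\{i,j\}$ is not an edge, and let $j\in I\in\cI_i$. No non-zero monomial contains
$I\cup\{i\}$, so this set is maximal with coefficient $0$, and $|c_{i,I}|<\eta/2$.
The same holds with $i$ and $j$ exchanged, so the pair is not output.

For the running time, fix a sample and a vertex. A monomial of size $k$
contributes to $2^k$ derivatives, at a cost of $O(k+1)$ each, and this dominates
the other steps. The total is of order
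\[
\sum_{k<t}\binom{n-1}{k}2^k(k+1)
\le n^{t-1}\sum_{k\ge0}\frac{2^k(k+1)}{k!}=O(n^{t-1}).
\]
Only the weights and the counters are kept between samples.
\end{proof}

\subsection{Learning the parameters}

\begin{proof}[Proof of Theorem~\ref{th:parameters}]
Assume \eqref{eq:track}. Part (a) is \eqref{eq:maximal}.

For (b), let $f$ be multilinear and $z\in\dpm^n$. Taylor's formula reads
$f(x)=\sum_I\partial_If(z)\prod_{j\in I}(x_j-z_j)$, and therefore
\[
\|f\|_1\le\sum_I2^{|I|}\,|\partial_If(z)|.
\]
During the pass, accumulate the coefficients of $\bar q_i=\frac1N\sum_sq_{i,s}$.
Apply the last inequality to $f=q_{i,s}-\partial_i\psi$ at $z=Z^s$, and average
over $s$. By \eqref{eq:track},
\[
\|\bar q_i-\partial_i\psi\|_1
\le\frac1N\sum_s\|q_{i,s}-\partial_i\psi\|_1
\le\eps\sum_{I\in\cI_i}2^{|I|}
\le\eps\,n^{t-1}\sum_{k\ge0}\frac{2^k}{k!}\le8n^{t-1}\eps.
\]
Set $\hat\varphi(\emptyset)=0$. For $1\le|J|\le t$, let $\hat\varphi(J)$ be the
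coefficient of $x^{J\setminus\{i\}}$ in $\bar q_i$, where $i=\min J$. Then
$\|\varphi-\psi\|_1\le\sum_i\|\bar q_i-\partial_i\psi\|_1\le8n^t\eps$.

In (c), part (b) gives $|\varphi-\psi|\le\alpha/4$ on $\dpm^n$. So $e^\varphi$ and
$e^\psi$ agree within a factor $e^{\alpha/4}$, and so do their sums over $\dpm^n$.
Thus $\cD(x)/\cD'(x)$ lies in
$[e^{-\alpha/2},e^{\alpha/2}]\subseteq[1-\alpha,1+\alpha]$.
\end{proof}

\begin{thebibliography}{ZKKW20}\small

\bibitem[BKL99]{BKL99} A.~Blum, A.~Kalai, and J.~Langford.
Beating the hold-out: bounds for $K$-fold and progressive cross-validation.
In \emph{COLT}, 1999.

\bibitem[Bre15]{Bre15} G.~Bresler.
Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.

\bibitem[CCG04]{CCG04} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Trans. Inform. Theory}, 50, 2004.

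\bibitem[CL68]{CL68} C.~Chow and C.~Liu.
Approximating discrete probability distributions with dependence trees.
\emph{IEEE Trans. Inform. Theory}, 14, 1968.

\bibitem[FS97]{FS97} Y.~Freund and R.~Schapire.
A decision-theoretic generalization of on-line learning and an application to
boosting. \emph{J. Comput. System Sci.}, 55, 1997.

\bibitem[GK95]{GK95} M.~Grigoriadis and L.~Khachiyan.
A sublinear-time randomized approximation algorithm for matrix games.
\emph{Oper. Res. Lett.}, 18, 1995.

\bibitem[GKK19]{GKK19} S.~Goel, D.~Kane, and A.~Klivans.
Learning Ising models with independent failures.
In \emph{COLT}, 2019. arXiv:1902.04728.

\bibitem[HKM17]{HKM17} L.~Hamilton, F.~Koehler, and A.~Moitra.
Information theoretic properties of Markov random fields, and their algorithmic
applications. In \emph{NeurIPS}, 2017.

\bibitem[HKW99]{HKW99} D.~Helmbold, J.~Kivinen, and M.~Warmuth.
Relative loss bounds for single neurons.
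\emph{IEEE Trans. Neural Networks}, 10, 1999.

\bibitem[KM17]{KM17} A.~Klivans and R.~Meka.
Learning graphical models using multiplicative weights.
In \emph{FOCS}, 2017. Statement numbers refer to arXiv:1706.06274.

\bibitem[KW97]{KW97} J.~Kivinen and M.~Warmuth.
Exponentiated gradient versus gradient descent for linear predictors.
\emph{Inform. and Comput.}, 132, 1997.

\bibitem[SSW21]{SSW21} A.~Shah, D.~Shah, and G.~Wornell.
On learning continuous pairwise Markov random fields.
In \emph{AISTATS}, 2021. arXiv:2010.15031.

\bibitem[SW12]{SW12} N.~Santhanam and M.~Wainwright.
Information-theoretic limits of selecting binary graphical models in high
dimensions. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[VML20]{VML20} M.~Vuffray, S.~Misra, and A.~Lokhov.
Efficient learning of discrete graphical models.
In \emph{NeurIPS}, 2020. arXiv:1902.00600.

\bibitem[VMLC16]{VMLC16} M.~Vuffray, S.~Misra, A.~Lokhov, and M.~Chertkov.
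Interaction screening: efficient and sample-optimal learning of Ising models.
In \emph{NeurIPS}, 2016. arXiv:1605.07252.

\bibitem[WSD19]{WSD19} S.~Wu, S.~Sanghavi, and A.~Dimakis.
Sparse logistic regression learns all discrete pairwise graphical models.
In \emph{NeurIPS}, 2019. arXiv:1810.11905.

\bibitem[ZKKW20]{ZKKW20} H.~Zhang, G.~Kamath, J.~Kulkarni, and Z.~S.~Wu.
Privately learning Markov random fields.
In \emph{ICML}, 2020. arXiv:2002.09463.

\end{thebibliography}

\appendix

\section{Learning sparse generalized linear models without validation}\label{app}

Theorem~\ref{th:potential} also yields \cite[Theorem 3.1]{KM17}. We take $\ell$ to
be the expected \emph{matching loss} of \cite{HKW99}, whose convexity lets us
average the hypotheses instead of selecting one.

\begin{corollary}
Let $(X,Y)\in[-1,1]^n\times[0,1]$ satisfy $\E[Y\mid X]=u(w\cdot X)$, where
$\|w\|_1\le\lambda$ and $u:\R\to[0,1]$ is a known non-decreasing $1$-Lipschitz
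function. From $N=\lceil1024\lambda^2\eps^{-2}\ln(2n/\rho)\rceil$ independent
examples one can compute, online and in time $O(nN)$, a vector $v$ such that
$\E[(u(v\cdot X)-u(w\cdot X))^2]\le\eps$ with probability at least $1-\rho$.
\end{corollary}

\begin{proof}
Let $D(y,z)=\int_z^y(u(\xi)-u(z))\,d\xi$. Since $u$ is non-decreasing, $D$ is
convex in $y$. Moreover,
\[
\tfrac12(u(y)-u(z))^2\le D(y,z)\le(u(y)-u(z))(y-z).
\]
The upper bound follows from monotonicity. The lower bound is obtained by
multiplying the integrand by $u'(\xi)$, which lies in $[0,1]$ almost everywhere.

Run \eqref{eq:update} with $\cA=\{\pm\lambda x_j:j\in[n]\}$, and define $v$ by
$v\cdot x=\frac1N\sum_sq_s(x)$. Put $p(x)=w\cdot x$ and
$L(q)=\E[D(q(X),p(X))]\in[0,2\lambda]$. By the upper bound on $D$,
Theorem~\ref{th:potential} applies with $\ell(q,x)=L(q)$ and $\gamma=\eps/2$. By
the lower bound and convexity, with probability at least $1-\rho$,
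\[
\tfrac12\E[(u(v\cdot X)-u(w\cdot X))^2]
\le L\Big(\frac1N\sum_sq_s\Big)\le\frac1N\sum_sL(q_s)<\frac\eps2.\qedhere
\]
\end{proof}

\end{document}
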